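\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\gm}{g_{\max}}
\newcommand{\Riid}{R_{\mathrm{iid}}}
\newcommand{\Ne}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}

\begin{document}

\title{The Capacity of the Finite-Tap Gaussian Channel with Memoryless Input Erasures and its Application to Cellular Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Gaussian channel whose inputs are erased independently before they enter a finite impulse response (FIR) filter, the erasures being known only at the receiver. Somekh, Simeone, Poor and Shamai found the rate of independent and identically distributed (i.i.d.) inputs for two taps, and left the capacity and the optimal input open. Here both are determined for any number of taps, any erasure probability in $(0,1)$ and any signal-to-noise ratio (SNR). The optimal spectrum is the unique bounded solution of a waterfilling equation whose noise floor depends on the spectrum itself. The capacity is given by an infinite sum evaluated at the limit of an explicit recursion. The sum and the recursion converge geometrically, with ratios that do not depend on the SNR. Unless the filter has a single non-zero tap, i.i.d.\ inputs are strictly suboptimal at every SNR, and their loss is found to leading order at both SNR extremes. For filters without spectral nulls, the capacity above an explicit SNR is also given by a convergent power series. The results are then applied to a linear cellular uplink with shadowing, where they give the per-cell capacity with cooperating mobile terminals (MTs).
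\end{abstract}

\section{Introduction}

Erasures are a convenient model for symbols that are either received reliably or lost, as happens with packet drops, impulse noise and shadowing. Their effect on a memoryless channel is simply to scale the capacity by the fraction of surviving symbols \cite{VW}. A Gaussian channel with memory but no erasures is equally well understood, its capacity being given by waterfilling \cite{HM}. The combination is harder, since the filter is diagonal in frequency while the erasures are diagonal in time.

In \cite{TVCS}, Tulino et al.\ studied erasures at the \emph{output} of a filter by random matrix methods, and a related analysis for fading that is random in both time and frequency appears in \cite{TCSV}. Erasures at the \emph{input} were introduced by Somekh et al.\ in \cite{SSPS}. Their main result expresses the rate of i.i.d.\ inputs over a two-tap filter as a sum over runs of non-erased symbols. They pose the optimization of the input covariance, and hence the capacity, as an open problem. Related works treat several users per cell \cite{SSPS2}, or express the rate of a random banded channel through Lyapunov exponents \cite{LZS} or a density of states \cite{HMP}. All three keep the inputs independent. For finite-dimensional fading channels, optimality conditions for the covariance and an iterative algorithm are given in \cite{TLV}. We are not aware of an earlier solution of the problem posed in \cite{SSPS}, even for two taps.

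In this paper we solve that problem for every FIR filter with i.i.d.\ erasures. We show that the optimal power spectral density (PSD) waterfills against an effective noise, which includes the power that the erasures scatter between frequencies. The key step is a two-sided bound on this noise. It confines the optimal PSD to within a constant of the flat one, uniformly in the SNR and even if the filter has nulls. This yields a series and a recursion for the capacity, with explicit geometric error bounds. We do not obtain a finite closed form. For filters without nulls and sufficiently high SNR, however, the recursion can be replaced by a power series.

Several of the tools are borrowed. Splitting the input at erasures is the idea of \cite{SSPS}, applied here to runs of erasures as long as the filter memory. The waterfilling condition is a stationary counterpart of the conditions of \cite{TLV}. The frequency decomposition of random operators is the augmented-space method of \cite{Moo}, also known as the stationary Floquet--Bloch fibration \cite{DS}. The bounds on the effective noise are modelled on the Voigt--Reuss bounds of homogenization theory \cite{JKO}, and the recursion is a projected gradient method \cite{Nes}.

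The results are then applied to the cellular uplink of \cite{SSPS}, in which i.i.d.\ inputs correspond to MTs that do not cooperate. We show that cooperation strictly increases the per-cell capacity whenever there is inter-cell interference.

\section{Channel Model}

The output at time $n$ is
\begin{equation}
y_n=\sum_{m=0}^{L}h_m e_{n-m}x_{n-m}+z_n ,
\end{equation}
where $L\ge1$, $h_0\neq0$, and the noise samples $z_n\sim\mathcal{CN}(0,1)$ are i.i.d. The erasures $e_n\in\{0,1\}$ are i.i.d., independent of the input and the noise, and known to the receiver only. Throughout, $q=\Pr(e_n=0)\in(0,1)$, $p=1-q$, and logarithms are natural.

Let $H_N$ be the $(N+L)\times N$ matrix with entries $h_{n-m}$, and let $E_N=\diag(e_1,\dots,e_N)$. As in \cite{SSPS}, the capacity at power $P>0$ is
\begin{equation}\label{eq:C}
C(P)=\lim_{N\to\infty}\frac1N\max_{Q\succeq0,\ \tr Q\le NP}F_N(Q),\qquad
F_N(Q)\triangleq\E\log\det\big(I+H_NE_NQE_NH_N^\dagger\big).
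\end{equation}

Functions of the frequency $f$ have period one, and $\int$ denotes integration over a period. We write $\varphi^\circ=\varphi-\int\varphi$, and
\[
H(f)=\sum_mh_me^{-\jj2\pi mf},\qquad g(f)=|H(f)|^2=\sum_{|k|\le L}g_ke^{-\jj2\pi kf}.
\]
The extreme values of $g$ are $g_{\min}$ and $\gm$.

For bounded $\varphi$, let $T(\varphi)$ be the doubly infinite Toeplitz matrix with entries $\int\varphi(f)e^{\jj2\pi(n-m)f}df$, and let $T_N(\varphi)$ be its $N\times N$ section. Set
\[
E=\diag(e_n)_{n\in\mathbb Z},\qquad B=T(H)E,\qquad G=B^\dagger B=ET(g)E .
\]
A bounded operator $A$ built from $E$ and Toeplitz matrices has a Toeplitz mean. We define its \emph{mean symbol} $\av{A}(f)$ and its \emph{trace per symbol} $\tau(A)$ by
\[
\E[A]=T(\av A),\qquad \tau(A)=\E[A_{0,0}]=\int\av A .
\]
Appendix B shows that a stationary Gaussian input with bounded PSD $S$ achieves
\begin{equation}\label{eq:R}
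R(S)\triangleq\tau\log\big(I+BT(S)B^\dagger\big)=\lim_{N\to\infty}\frac1NF_N(T_N(S)).
\end{equation}

\section{Capacity Analysis}

\subsection{Arbitrary FIR Filter}

We begin with i.i.d.\ inputs. Call a finite set $K\subset\mathbb Z$ with $\min K=0$ a \emph{cluster} if its consecutive elements differ by at most $L$. Runs of $L$ or more erasures split the non-erased indices into translates of clusters. Accordingly, $G$ splits into the positive definite blocks $G_K=[g_{n-m}]_{n,m\in K}$. The probability that the block $K$ starts at a given index is
\[
\pi(K)=p^{|K|}q^{2L+1+\max K-|K|},
\]
and therefore
\begin{equation}\label{eq:iid}
\Riid(P)=\tau\log(I+PG)=\sum_K\pi(K)\log\det(I+PG_K).
\end{equation}
For $L=1$ the clusters are intervals, $\pi(K)=q^2p^{|K|}$, and \eqref{eq:iid} is the rate of \cite[Prop.~2]{SSPS}.

Two further cluster sums will be needed. With $\chi_f=(e^{\jj2\pi nf})_{n\in K}$, let
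\begin{equation}\label{eq:wk}
w(f)=\sum_K\pi(K)\,\chi_f^\dagger G_K^{-1}\chi_f,\qquad
\kappa^2=\frac1p\sum_K\pi(K)\,|K|\,\|G_K^{-1}\|^2 .
\end{equation}
Neither depends on $P$. Appendix A shows that $\kappa<\infty$ for every filter, that $0\le w\le p\kappa$, and that $1/\gm\le\kappa\le1/g_{\min}$. Put
\[
P_-=[P-\kappa/p]^+,\qquad P_+=P+\kappa/p^2 .
\]

Next, we define the effective noise. Let $v$ be a square-integrable function of the erasure sequence, and let $v_m$ be the same function of the sequence advanced by $m$ steps. Set
\[
u=e_0\sum_{m=0}^Lh_m^*e^{\jj2\pi mf}v_m ,
\]
and let $\rho_u$ be the PSD of the stationary process $u_n-\E u$. The \emph{effective noise} of a bounded PSD $S$ is
\begin{equation}\label{eq:N}
\Ne_S(f)=\min_{v:\ \E u=1}\Big\{\E|v|^2+\int S(f+\theta)\rho_u(\theta)\,d\theta\Big\}.
\end{equation}
Here $v$ describes a linear receiver that adapts its weights to the erasures and has unit mean gain at frequency $f$. The first term is its thermal noise, and the second is the leakage from other frequencies.

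\begin{prop}\label{p:wf}
For every FIR filter, $q\in(0,1)$ and $P>0$, there is exactly one bounded PSD $S^\star$ (up to null sets) that satisfies, for some constant $\nu$,
\begin{equation}\label{eq:wf}
S^\star(f)=\big[\nu-\Ne_{S^\star}(f)\big]^+,\qquad\int S^\star=P .
\end{equation}
The capacity is $C(P)=R(S^\star)$, and no other bounded PSD of power at most $P$ achieves it. Moreover, $S^\star$ is continuous and
\begin{equation}\label{eq:box}
P_-\le\big[P-w(f)/p^2\big]^+\le S^\star(f)\le P_+ .
\end{equation}
\end{prop}
\begin{proof}See Appendix C.\end{proof}

The bound \eqref{eq:box} makes it possible to evaluate the capacity by expanding around the flat PSD $P_+$. Let $W=G(I+P_+G)^{-1}$. This matrix is block diagonal, with blocks $(G_K^{-1}+P_+I)^{-1}$ on the clusters and zeros elsewhere. For $P_-\le S\le P_+$ put
\begin{equation}\label{eq:mu}
\mu_S=\sum_{k=0}^\infty\big\langle\big(WT(P_+-S)\big)^kW\big\rangle .
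\end{equation}
Starting from $S_0\equiv P$, define
\begin{equation}\label{eq:rec}
S_{n+1}=\big[S_n+\eta\mu_{S_n}-\lambda_n\big]_{P_-}^{P_+},\qquad\eta=\frac{(P_-+1/\gm)^2}{p^2},
\end{equation}
where the brackets denote clipping to $[P_-,P_+]$, and the constant $\lambda_n$ is chosen so that $\int S_{n+1}=P$. Finally, let
\[
\omega=\frac{2\kappa\gm}{2\kappa\gm+p^2}<1,\qquad\delta=\frac{p^5}{9\kappa^2\gm^2}>0 .
\]

\begin{prop}\label{p:cap}
For every FIR filter, $q\in(0,1)$ and $P>0$, the capacity is given by
\begin{equation}\label{eq:cap}
C(P)=\sum_K\pi(K)\log\det(I+P_+G_K)-\sum_{k=1}^\infty\frac1k\,\tau\Big(\big(WT(P_+-S^\star)\big)^k\Big),
\qquad S^\star=\lim_{n\to\infty}S_n .
\end{equation}
The same expression gives $R(S)$ for any $P_-\le S\le P_+$. The $k$th terms of \eqref{eq:mu} and \eqref{eq:cap} are at most $\gm\omega^k$ and $\omega^k/k$, respectively. The rates $R(S_n)$ are nondecreasing, $R(S_0)=\Riid(P)$, and for $n\ge1$
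\begin{equation}\label{eq:err}
\|S_n-S^\star\|_2^2\le\frac{\kappa^2}{p^4}(1-\delta)^n,\qquad
0\le C(P)-R(S_n)\le\frac{\kappa^2\gm^2}{2p^2}(1-\delta)^n .
\end{equation}
\end{prop}
\begin{proof}See Appendix D.\end{proof}

None of these error bounds involves $P$. The rate of \cite{SSPS} is the starting point of the recursion for $L=1$. The next result shows that the starting point is never optimal if the filter has memory.

\begin{prop}\label{p:gap}
Let $\sigma^2=\sum_{k\ne0}|g_k|^2$. For every FIR filter, $q\in(0,1)$ and $P>0$,
\begin{equation}\label{eq:gap}
C(P)-\Riid(P)\ge\frac{p^2\sigma^2P^2}{8(1+Pg_0)^2(1+P\gm)^2}.
\end{equation}
Furthermore, i.i.d.\ inputs achieve capacity if and only if the filter has a single non-zero tap.
\end{prop}
\begin{proof}See Appendix E.\end{proof}

\subsection{Extreme-SNR Regimes}

At high SNR the solution is governed by the function $w$ of \eqref{eq:wk}.

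\begin{prop}\label{p:high}
Fix an FIR filter and $q\in(0,1)$.

(a) If $P>\max w/p^2$, then $S^\star$ is positive at every frequency. As $P\to\infty$, uniformly in $f$,
\begin{equation}\label{eq:high}
S^\star(f)=P-\frac{w^\circ(f)}{p^2}+O(P^{-1}),\qquad
C(P)=\Riid(P)+\frac{\int(w^\circ)^2}{2p^2P^2}+O(P^{-3}).
\end{equation}

(b) Suppose that $g_{\min}>0$, and let $X$ be the block diagonal matrix with blocks $G_K^{-1}$ on the clusters and zeros elsewhere. Put $J_0=-w$ and $Y_0=X+p^{-2}ET(J_0^\circ)E$. For $n\ge1$ put
\[
J_n=\sum_{k=2}^{n+1}(-1)^k\sum_{\substack{n_1,\dots,n_k\ge0\\ n_1+\dots+n_k=n+1-k}}\av{Y_{n_1}\cdots Y_{n_k}},\qquad Y_n=p^{-2}ET(J_n^\circ)E .
\]
Then for $P>24/(p^3g_{\min})$ the following series converge, and
\begin{equation}\label{eq:pow}
S^\star=P+\frac1{p^2}\sum_{n=0}^\infty\frac{J_n^\circ}{P^n},\qquad
C(P)=p\log P+\sum_K\pi(K)\log\det G_K-\sum_{n=0}^\infty\frac{\int J_n}{(n+1)P^{n+1}} .
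\end{equation}
\end{prop}
\begin{proof}See Appendix F.\end{proof}

Part (a) shows that the order $P^{-2}$ in \eqref{eq:gap} is exact. It also shows that at high SNR the optimal input puts power on the nulls of the filter, which classical waterfilling never does.

At low SNR the relevant quantity is the averaged gain $\bar g=p^2g+pq\,g_0$. Let $\bar C(P)$ be the maximum of $\int\log(1+\bar gS)$ over PSDs of power $P$, which is given by classical waterfilling.

\begin{prop}\label{p:low}
Let $\Lambda=(4L+1)p\,\gm^2$. For every FIR filter, $q\in(0,1)$ and $P>0$,
\begin{equation}\label{eq:low}
\bar C(P)-\tfrac12\Lambda P^2\le C(P)\le\bar C(P).
\end{equation}
For each $\epsilon>0$, the PSD $S^\star$ vanishes on $\{g\le\gm-\epsilon\}$ once $P$ is small enough.
\end{prop}
\begin{proof}See Appendix G.\end{proof}

\subsection{Two-Tap Filter ($L=1$)}

Modulating the input commutes with erasing it, so the phases of two taps only translate $S^\star$ in frequency. We may therefore take $h_0,h_1>0$. Let $d_n=\sum_{m=0}^nh_0^{2m}h_1^{2(n-m)}$, and let $r$ and $s$ be the roots of $z^2-(1+Pg_0)z+P^2h_0^2h_1^2$.

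\begin{cor}\label{c:two}
For two taps $h_0,h_1>0$ and $q\in(0,1)$, we have $w(f)=w_0+2\sum_{k\ge1}w_k\cos2\pi kf$, where
\begin{equation}\label{eq:w2}
w_k=(-h_0h_1)^kq^2\sum_{i,l\ge0}p^{i+l+k+1}\frac{d_id_l}{d_{i+l+k+1}} .
\end{equation}
As $P\to\infty$,
\begin{equation}\label{eq:two}
C(P)=q^2\sum_{n=1}^\infty p^n\log\frac{r^{n+1}-s^{n+1}}{r-s}+\frac1{p^2P^2}\sum_{k=1}^\infty w_k^2+O(P^{-3}).
\end{equation}
As $P\to0$, with $\gamma=p(h_0^2+h_1^2)+2p^2h_0h_1$,
\begin{equation}\label{eq:twolow}
C(P)=\gamma P-\frac35\Big(\frac{9\pi^2}{4}p^2h_0h_1\gamma^4\Big)^{1/3}P^{5/3}+O(P^2).
\end{equation}
\end{cor}
\begin{proof}See Appendix H.\end{proof}

The first sum in \eqref{eq:two} is the rate of \cite{SSPS}. Its slope at $P=0$ is $p(h_0^2+h_1^2)$, which falls short of $\gamma$ by $2p^2h_0h_1$.

\section{Numerical Examples}

Consider first $h_0=h_1=1$, which has a null at $f=1/2$. Here $d_n=n+1$. Writing $p^n/n=\int_0^pt^{n-1}dt$ in \eqref{eq:w2} gives
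\[
w_k=(-1)^k\frac{q^2}{p}\int_0^p\frac{t^{k+1}}{(1-t)^4}\,dt,\qquad
\max w=w(1/2)=\frac{q^2}{p}\int_0^p\frac{t(1+t)}{(1-t)^5}\,dt=\frac{p}{2q^2}.
\]
For $q=1/2$ we get $w_0=5/12$, $w_1=-1/6$ and $w(1/2)=1$. Hence the optimal input occupies the whole band for $P>4$. As $P\to\infty$, $S^\star(1/2)-P\to-7/3$, and the gain over i.i.d.\ inputs is about $0.135/P^2$ nats. As $P\to0$, the capacity exceeds the i.i.d.\ rate by a factor that tends to $3/2$.

Consider next the three-tap filter $h_0=h_1=h_2=1$, for which $(g_0,g_1,g_2)=(3,2,1)$, and let $p\to0$. Clusters of one element contribute a constant to $w$. By the estimates of Appendix A, clusters of three or more elements contribute $O(p^3)$. The clusters $\{0,1\}$ and $\{0,2\}$ then give
\[
-\frac{w^\circ(f)}{p^2}\longrightarrow\sum_{k=1}^2\frac{2g_k\cos2\pi kf}{g_0^2-g_k^2}=\frac45\cos2\pi f+\frac14\cos4\pi f .
\]
The limit equals $-21/40$ at $f=1/3$ and $-22/40$ at $f=1/2$. By \eqref{eq:high}, for each sufficiently small $p$ and all sufficiently large $P$,
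\[
S^\star(1/3)>S^\star(1/2),\qquad\text{although}\qquad g(1/3)=0<1=g(1/2).
\]
Thus the optimal PSD is not in general a nondecreasing function of the filter gain. In particular, it cannot always be obtained by classical waterfilling at a modified SNR.

\section{Application to Cellular Communications}

Consider a linear Wyner-type uplink \cite{Wyn} with $N$ MTs, one per cell. The $n$th MT reaches base station $n+m$ with gain $h_m$, for $0\le m\le L$, and a central processor decodes all the received signals jointly. Shadowing blocks each MT with probability $q$. It is independent across MTs, ergodic in time, and known only to the central processor. The soft-handoff model of \cite{SZS} is the case $L=1$, $h_0=1$, $h_1=\alpha$. Without MT cooperation, its per-cell capacity as $N\to\infty$ is $\Riid(P)$ \cite{SSPS}.

Suppose now that the MTs encode jointly. The uplink is then an ergodic multi-antenna channel, whose capacity under the total power $NP$ is $\max_QF_N(Q)$ \cite{Tel}. The covariance $T_N(S^\star)$ has all its diagonal entries equal to $P$, so it also meets individual power constraints. Together with Proposition \ref{p:gap} and Corollary \ref{c:two}, this gives the following.

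\begin{cor}
With MT cooperation and $q\in(0,1)$, the per-cell capacity as $N\to\infty$ is given by \eqref{eq:cap}, under either a total or a per-MT power constraint. In the soft-handoff model with $0<\alpha\le1$, it strictly exceeds the per-cell capacity without cooperation for every $P>0$. The ratio of the two tends to $1+2p\alpha/(1+\alpha^2)$ as $P\to0$, and their difference is of exact order $P^{-2}$ as $P\to\infty$.
\end{cor}

Cooperation is therefore most useful at low SNR. Its relative benefit in that limit is proportional to the probability that an MT is not shadowed.

\section{Concluding Remarks}

We have determined the capacity and the optimal PSD of the Gaussian FIR channel with i.i.d.\ input erasures. At every SNR they are given by a waterfilling equation, which an explicit recursion solves at a geometric rate. For filters without nulls and high enough SNR, they are also given by power series. The rate of i.i.d.\ inputs is strictly below capacity for every filter with memory, although the difference vanishes at high SNR. Our upper bound on the effective noise uses the fact that the erasure process is white. The capacity under Markov erasures, for which \cite{SSPS} gives the two-tap i.i.d.\ rate, is not settled here.

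\section*{Appendix}

\subsection*{A. Clusters and the effective noise}

\emph{Clusters.} Summing over the gaps between consecutive elements gives
\[
\sum_{|K|=n}\pi(K)=pq^{2L}(1-q^L)^{n-1},\qquad\text{and hence}\qquad\sum_K\pi(K)|K|=p .
\]
The eigenvalues of $G_K$ lie in $[g_{\min},\gm]$, so $1/\gm\le\kappa\le1/g_{\min}$.

To cover the case $g_{\min}=0$, write the filter as $h_0$ times a cascade of $L$ filters with taps $(1,-z)$. Let such a filter act on a vector supported on an interval of length $\ell$. The vector is recovered from the first $\ell$ outputs if $|z|\le1$, and from the last $\ell$ outputs otherwise. In both cases the recovering matrix has entries of modulus at most one, and so has norm at most $\ell$. A cluster of $n$ elements lies in an interval of length $nL$, and each factor lengthens the support by at most one. Therefore
\[
\|G_K^{-1}\|\le|h_0|^{-2}\big((n+1)L\big)^{2L},
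\]
and $\kappa<\infty$.

\emph{Traces.} Stationarity gives $\tau(AA')=\tau(A'A)$. We shall also use the elementary identities
\begin{equation}\label{eq:el}
\tau\big(AT(\varphi)\big)=\int\av A\varphi,\qquad\av{ET(\varphi)E}=p^2\varphi+pq\int\varphi .
\end{equation}

\emph{Frequency decomposition.} Let $\mathcal H$ be the space of square-integrable functions of the erasure sequence, with inner product $(u,v)=\E[u^*v]$. Let $U$ be the unitary operator that replaces each $e_n$ by $e_{n+1}$. The products $\prod_{n\in J}(e_n-p)/\sqrt{pq}$, over finite nonempty sets $J$, form an orthonormal basis of $1^\perp$, and $U$ translates $J$. Hence on $1^\perp$ the operator $U=e^{\jj2\pi\Theta}$ is a direct sum of bilateral shifts. In particular, every $u\in\mathcal H$ has a density $\rho_u$, with $\int\rho_u=\Var u$.

For bounded $\varphi$, let $\varphi_f^\perp$ equal $\varphi(f+\Theta)$ on $1^\perp$ and zero on the constants. Let $\varphi_f$ equal $\varphi(f+\Theta)$ on $1^\perp$ and $\varphi(f)$ on the constants. Then
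\[
(u,\varphi_f^\perp u)=\int\varphi(f+\theta)\rho_u(\theta)d\theta,\qquad
\|(\varphi_f^\perp-\varphi_{f'}^\perp)u\|^2=\int|\varphi(f+\theta)-\varphi(f'+\theta)|^2\rho_u(\theta)d\theta .
\]
Translation is continuous in measure, so $f\mapsto\varphi_f^\perp$ is strongly continuous by dominated convergence.

The map $(\psi_n)\mapsto\sum_ne^{-\jj2\pi nf}U^{-n}\psi_n$ is unitary from $\ell^2(\mathbb Z;\mathcal H)$ onto $L^2([0,1];\mathcal H)$. It turns $E$ into multiplication by $e_0$. It turns the unit advance into $e^{\jj2\pi f}U$, and hence $T(\varphi)$ into $\varphi_f$. Each operator $A$ built from these thus becomes a family of operators $A_f$ on $\mathcal H$. Deterministic sequences are mapped to multiples of $1$, so
\begin{equation}\label{eq:fib}
\av A(f)=(1,A_f1)\quad\text{for almost every }f .
\end{equation}

\emph{The effective noise.} In \eqref{eq:N} we have $u=B_f^\dagger v$. Put $b=B_f1$, so that $\E u=(b,v)$ and $\|b\|^2=\bar g(f)>0$. The cost in \eqref{eq:N} is $(v,(I+B_fS_f^\perp B_f^\dagger)v)$, and the Cauchy--Schwarz inequality gives
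\begin{equation}\label{eq:Ninv}
1/\Ne_S(f)=\big(b,(I+B_fS_f^\perp B_f^\dagger)^{-1}b\big).
\end{equation}
Hence $\Ne_S$ is positive and continuous for every bounded PSD $S$. Define
\[
M_S=B^\dagger\big(I+BT(S)B^\dagger\big)^{-1}B,\qquad\mu_S=\av{M_S}.
\]
Appendix D shows that this agrees with \eqref{eq:mu}. Since $B_fS_fB_f^\dagger=B_fS_f^\perp B_f^\dagger+S(f)bb^\dagger$, the rank-one inversion formula and \eqref{eq:fib} give
\begin{equation}\label{eq:muN}
\mu_S=\frac1{S+\Ne_S}.
\end{equation}

\emph{Bounds on the effective noise.} If $e_0=1$, let $K$ be the translated cluster that contains $0$, and let $\zeta_f$ be the entry of $G_K^{-1}\chi_f$ at index $0$. If $e_0=0$, let $\zeta_f=0$. For $n\in K$, the entry of $G_K^{-1}\chi_f$ at index $n$ is $e^{\jj2\pi nf}U^n\zeta_f$. The row of $G_KG_K^{-1}\chi_f=\chi_f$ at index $0$ therefore gives the first of the relations
\begin{equation}\label{eq:zeta}
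G_f\zeta_f=e_0,\qquad\E\zeta_f=w(f),\qquad\|\zeta_f\|^2\le p\kappa^2 .
\end{equation}
The other two follow from \eqref{eq:wk}, by summing over the position of $0$ in its cluster. In particular, $w=(e_0,\zeta_f)\le p\kappa$.

Choose $v=B_f\zeta_f/p$ in \eqref{eq:N}. Then $u=e_0/p$, $\rho_u\equiv q/p$ and $\E|v|^2=w(f)/p^2$. On the other hand, every admissible $u$ satisfies $u=e_0u$. Hence $1=|\E u|^2\le p\,\E|u|^2$, that is, $\Var u\ge q/p$. Consequently,
\begin{equation}\label{eq:VR}
\frac qp\operatorname*{ess\,inf}S\ \le\ \Ne_S(f)\ \le\ \frac qp\int S+\frac{w(f)}{p^2}.
\end{equation}

\subsection*{B. The rate functional}

\emph{Proof of \eqref{eq:R}.} Let $\Pi$ be the projection on the indices $1,\dots,N$. It commutes with $E$. For bounded $\varphi$ with Fourier coefficients $\hat\varphi_k$, the squared Hilbert--Schmidt norm of $(I-\Pi)T(\varphi)\Pi$ is $\sum_k\min(|k|,N)|\hat\varphi_k|^2=o(N)$. Removing the inner projections one at a time thus gives
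\[
\tr\big(B\Pi T(S)\Pi B^\dagger\big)^k=\tr\big(\Pi G\Pi T(S)\Pi\big)^k=\tr\big(\Pi(GT(S))^k\Pi\big)+o(N)
\]
for each $k\ge1$, uniformly in the erasures. The mean of the last trace is $N\tau((BT(S)B^\dagger)^k)$. Approximating $\log(1+t)$ uniformly by polynomials that vanish at zero proves \eqref{eq:R}.

\emph{Reduction to stationary inputs.} Let $Q$ be admissible in \eqref{eq:C}. Pad it with $L$ zero rows and columns, and repeat it periodically along the diagonal. The average of the $N+L$ shifts of this matrix is $T(S)$, where $S\ge0$ is a trigonometric polynomial with $\int S\le P$. The $n\times n$ section of each shift contains at least $n/(N+L)-2$ full copies of $Q$, and different copies affect disjoint outputs. Concavity of $F_n$ gives
\[
F_n(T_n(S))\ge\Big(\frac n{N+L}-2\Big)F_N(Q).
\]
Letting $n\to\infty$ yields $F_N(Q)\le(N+L)R(S)$. Together with \eqref{eq:R}, this shows that the limit in \eqref{eq:C} exists and that
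\begin{equation}\label{eq:sup}
C(P)=\sup\Big\{R(S):\ S\ge0\text{ bounded},\ \int S\le P\Big\}.
\end{equation}

\emph{Derivatives.} We have $M_S=EM_SE\succeq0$, and $M_S$ decreases as $S$ increases. For a constant PSD $c$, $M_c=G(I+cG)^{-1}$. Direct multiplication gives
\begin{equation}\label{eq:res}
M_S-M_{S'}=M_{S'}T(S'-S)M_S,\qquad M_S\big(I+T(S)G\big)=G .
\end{equation}
For real bounded $D$ and $A\succeq0$, put $\Gamma(A)=\tau\big(AT(D)AT(D)\big)\ge0$. Then
\begin{equation}\label{eq:der}
\frac d{dt}R(S+tD)=\int\mu_{S+tD}\,D,\qquad\frac{d^2}{dt^2}R(S+tD)=-\Gamma(M_{S+tD}).
\end{equation}
Thus $R$ is concave. Since $0<\mu_S\le\gm$, it is also strictly increasing and Lipschitz in $L^2$.

\emph{Curvature.} We claim that if $0\le c\le S\le c'$ and $\int D=0$, then
\begin{equation}\label{eq:curv}
\frac{p^3\|D\|_2^2}{(\kappa+c')^2}\ \le\ \Gamma(M_S)\ \le\ \frac{p^2\|D\|_2^2}{(c+1/\gm)^2}.
\end{equation}
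The trace of a product of two positive operators is nonnegative, so $\Gamma$ is monotone on positive operators. By \eqref{eq:el}, $\Gamma(E)=p^2\|D\|_2^2$. The upper bound now follows from $M_S\preceq M_c\preceq E/(c+1/\gm)$.

For the lower bound, let $\epsilon>0$, $A=M_{c'}+\epsilon E$ and $A'=\psi(G)E$, where $\psi(t)=(t/(1+c't)+\epsilon)^{-1}$. These two operators commute, and $AA'=E$. By the Cauchy--Schwarz inequality for $\tau$,
\[
\Gamma(E)^2=\Big[\tau\big(A^{1/2}T(D)A^{1/2}\cdot A'^{1/2}T(D)A'^{1/2}\big)\Big]^2\le\Gamma(A)\Gamma(A'),
\]
and also
\[
\Gamma(A')\le\tau\big(A'^2T(D^2)\big)=\int\av{A'^2}D^2 .
\]
Since $0\le t\psi(t)\le1+c't$, relations \eqref{eq:fib} and \eqref{eq:zeta} give
\[
\av{A'^2}(f)=\|\psi(G_f)G_f\zeta_f\|^2\le\|\zeta_f+c'e_0\|^2\le p(\kappa+c')^2 .
\]
Hence $\Gamma(A)\ge p^3\|D\|_2^2/(\kappa+c')^2$. Letting $\epsilon\to0$ and using $M_S\succeq M_{c'}$ proves \eqref{eq:curv}.

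\subsection*{C. Proof of Proposition \ref{p:wf}}

Fix $c'>(P+\kappa)/p$. The set $\{0\le S\le c',\ \int S=P\}$ is convex and weakly compact in $L^2$. Being concave and continuous, $R$ attains its maximum on this set at some $S$. Moving a little power from $\{S>0\}$ to $\{S<c'\}$ cannot increase $R$. By \eqref{eq:der} and \eqref{eq:muN}, there is therefore a constant $\nu$ such that, almost everywhere,
\[
S+\Ne_S\le\nu\ \text{ on }\{S>0\},\qquad S+\Ne_S\ge\nu\ \text{ on }\{S<c'\}.
\]
The set $\{S\le P\}$ has positive measure. On it, the second inequality, \eqref{eq:VR} and $w\le p\kappa$ give
\begin{equation}\label{eq:nu}
\nu\le P+\frac qpP+\frac\kappa p=\frac{P+\kappa}p<c' .
\end{equation}
The first inequality now shows that $S<c'$ almost everywhere. Hence $S$ satisfies \eqref{eq:wf}. It can be taken continuous, because $\Ne_S$ is continuous.

Conversely, let $S^\star$ be any bounded solution of \eqref{eq:wf}. Then $\mu_{S^\star}\le1/\nu$, with equality on $\{S^\star>0\}$. By concavity, every bounded PSD $S'$ satisfies
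\begin{equation}\label{eq:sg}
R(S')\le R(S^\star)+\int\mu_{S^\star}(S'-S^\star)\le R(S^\star)+\frac1\nu\Big(\int S'-P\Big).
\end{equation}
Thus $S^\star$ attains \eqref{eq:sup}. Every maximizer has power exactly $P$, since $R$ is strictly increasing. The lower bound in \eqref{eq:curv} then shows that the maximizer is unique.

It remains to prove \eqref{eq:box}. Put $V=ET(S^\star)E$ and $F=BV^{1/2}$. The operator $V^{1/2}M_{S^\star}V^{1/2}=F^\dagger(I+FF^\dagger)^{-1}F$ is at most $I$ and vanishes on the kernel of $E$. It is therefore at most $E$, and
\[
P/\nu=\int S^\star\mu_{S^\star}=\tau(VM_{S^\star})\le\tau(E)=p .
\]
Hence $\nu\ge P/p$, and the upper bound in \eqref{eq:VR} gives
\[
S^\star\ge\nu-\Ne_{S^\star}\ge P-w/p^2\ge P-\kappa/p .
\]
Finally, on $\{S^\star>0\}$, inequality \eqref{eq:nu} and the lower bound in \eqref{eq:VR} give
\[
S^\star=\nu-\Ne_{S^\star}\le\frac{P+\kappa}p-\frac qp\Big(P-\frac\kappa p\Big)=P_+ .
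\]

\subsection*{D. Proof of Proposition \ref{p:cap}}

Let $P_-\le S\le P_+$ and $\Delta=P_+-S$. Note that $W=M_{P_+}$ and $P_+-P_-\le\min(P_+,2\kappa/p^2)$. Hence
\[
\|WT(\Delta)\|\le\frac{P_+-P_-}{P_++1/\gm}\le\omega .
\]
By \eqref{eq:res}, $M_{P_+-t\Delta}=\sum_{k\ge0}t^k(WT(\Delta))^kW$ for $0\le t\le1$. Taking $t=1$ gives \eqref{eq:mu}. Integrating \eqref{eq:der} over $t$ gives
\[
R(S)=\Riid(P_+)-\sum_{k\ge1}\frac1k\tau\big((WT(\Delta))^k\big).
\]
With \eqref{eq:iid} and \eqref{eq:box}, this proves the series in \eqref{eq:cap} and the bounds on the terms.

Turning to the recursion, let $\mathcal S=\{P_-\le S\le P_+,\ \int S=P\}$, which contains $S^\star$ and every $S_n$. Put $\beta=p^3/(\kappa+P_+)^2$. By \eqref{eq:curv}, every $S\in\mathcal S$ satisfies
\[
\Phi(S)\triangleq\int\mu_{S_n}(S-S_n)-\frac{\|S-S_n\|_2^2}{2\eta}\ \le\ R(S)-R(S_n)\ \le\ \int\mu_{S_n}(S-S_n)-\frac\beta2\|S-S_n\|_2^2 .
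\]
The function $S_{n+1}$ maximizes the integrand of $\Phi(S)-(\lambda_n/\eta)\int S$ pointwise over $[P_-,P_+]$, so it maximizes $\Phi$ on $\mathcal S$. In particular, $R(S_{n+1})-R(S_n)\ge\Phi(S_n)=0$. Since $\Phi$ is quadratic and $\mathcal S$ is convex, we also have
\[
\Phi(S_{n+1})\ge\Phi(S^\star)+\frac{\|S^\star-S_{n+1}\|_2^2}{2\eta}.
\]
Combining this with the left inequality at $S_{n+1}$ and the right inequality at $S^\star$ yields
\begin{equation}\label{eq:step}
\|S^\star-S_{n+1}\|_2^2+2\eta\big(C(P)-R(S_{n+1})\big)\le(1-\eta\beta)\|S^\star-S_n\|_2^2 .
\end{equation}
Now $\kappa+P_+\le P_-+3\kappa/p^2$ and $1/\gm\le3\kappa/p^2$. Therefore
\[
\eta\beta=p\Big(\frac{P_-+1/\gm}{\kappa+P_+}\Big)^2\ge p\Big(\frac{p^2}{3\kappa\gm}\Big)^2=\delta .
\]
Iterating \eqref{eq:step}, with $\|S^\star-S_0\|_2\le\kappa/p^2$ and $\eta\ge(p\gm)^{-2}$, proves \eqref{eq:err}.

\subsection*{E. Proof of Proposition \ref{p:gap}}

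Let $A=G-g_0E=ET(g^\circ)E$. By \eqref{eq:el}, $\tau(A)=0$ and $\tau(A^2)=p^2\sigma^2$. Moreover,
\[
PM_P-\frac{Pg_0}{1+Pg_0}E=\frac{P}{1+Pg_0}(I+PG)^{-1}A .
\]
With $y=P/\big((1+Pg_0)(1+P\gm)\big)$, it follows that
\[
P\int\mu_P\,g^\circ=\tau(PM_PA)=\frac P{1+Pg_0}\tau\big(A(I+PG)^{-1}A\big)\ge p^2\sigma^2y .
\]
For $0\le\epsilon\le1/(2g_0)$, the PSD $P(1+\epsilon g^\circ)$ has power $P$ and is at least $P/2$. By \eqref{eq:der} and \eqref{eq:curv}, its rate is at least $\Riid(P)+p^2\sigma^2(\epsilon y-2\epsilon^2)$. Since $y\le1/g_0$, we may take $\epsilon=y/4$, which gives \eqref{eq:gap}.

If the last non-zero tap is $h_k$ with $k\ge1$, then $g_k=h_kh_0^*\ne0$, so $\sigma>0$. If $h_0$ is the only non-zero tap, then $M_P$ is diagonal and $\mu_P$ is constant. The flat PSD then satisfies \eqref{eq:wf}.

\subsection*{F. Proof of Proposition \ref{p:high}}

\emph{Part (a).} Positivity follows from \eqref{eq:box}. For the expansion, let $P>2\kappa/p$ and $S=P+D\in\mathcal S$, so that $\int D=0$ and $\|D\|_\infty\le\kappa/p^2$. Write $M$ for $(M_S)_f$, and put $\xi=\zeta_f+D_fe_0$. Applying the second identity in \eqref{eq:res} to $\zeta_f$ gives $PMe_0=e_0-M\xi$. We use this twice in $\mu_S=(e_0,Me_0)$. Since $(e_0,\xi)=w+p^2D$, the result is
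\begin{equation}\label{eq:exp}
P^2\mu_S=pP-w-p^2D+(\xi,M\xi),\qquad0\le(\xi,M\xi)\le\frac{p(\kappa+\kappa/p^2)^2}{P_-}.
\end{equation}
For $S=S^\star$ the left side is constant. Subtracting the mean over $f$ gives $p^2D=-w^\circ+O(P^{-1})$ uniformly. For this $D$, applying \eqref{eq:exp} to $P+tD$ gives
\[
C(P)-\Riid(P)=\int_0^1\!\!\int\mu_{P+tD}D\,df\,dt=-\frac1{P^2}\Big(\int wD+\frac{p^2}2\|D\|_2^2\Big)+O(P^{-3}),
\]
and \eqref{eq:high} follows.

\emph{Part (b).} Put $\kappa_0=1/g_{\min}\ge\kappa$, so that $\|X\|\le\kappa_0$ and $\av X=w$. Let $\mathcal D$ be the set of complex functions $D$ with $\int D=0$ and $\|D\|_\infty\le2\kappa_0/p^2$. For $D\in\mathcal D$ and complex $t$ with $|t|<p^3/(24\kappa_0)$, define
\[
Y=X+ET(D)E,\qquad\Psi_t(D)=\frac1{p^2}\Big(-w+\sum_{k\ge2}(-1)^kt^{k-1}\av{Y^k}\Big)^{\!\circ}.
\]
Here $\|Y\|\le3\kappa_0/p^2$, and so $|t|\,\|Y\|\le p/8$. By \eqref{eq:fib}, $|\av A|\le p\|A\|$ whenever $A=EAE$. Hence
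\[
\|\Psi_t(D)\|_\infty\le\frac{\kappa_0}p+\frac2p\cdot\frac{3\kappa_0}{p^2}\cdot\frac p7\le\frac{2\kappa_0}{p^2},
\]
and the Lipschitz constant of $\Psi_t$ on $\mathcal D$ is at most $(2/p)\sum_{k\ge2}k(p/8)^{k-1}\le32/49$. Thus $\Psi_t$ has a unique fixed point $D(t)\in\mathcal D$. It is analytic in $t$, being a uniform limit of analytic iterates. Comparing powers of $t$ gives $D(t)=p^{-2}\sum_nJ_n^\circ t^n$ and $Y=\sum_nY_nt^n$.

Now let $t=1/P$ and $D=S^\star-P$, which lies in $\mathcal D$ by \eqref{eq:box}. Multiplying the second identity in \eqref{eq:res} on the right by $X$ gives $M_{S^\star}(PE+Y)=E$. Hence
\begin{equation}\label{eq:neu}
\mu_{S^\star}=pt-t^2(w+p^2D)+\sum_{k\ge2}(-1)^kt^{k+1}\av{Y^k}.
\end{equation}
Since $P>\kappa/p$, the PSD $S^\star$ is positive and the left side is the constant $1/\nu$. Therefore $D=\Psi_t(D)$, which proves the first series in \eqref{eq:pow}. Integrating \eqref{eq:neu} over $f$ gives
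\[
\frac1\nu=\frac pP+\sum_{n\ge0}\frac{\int J_n}{P^{n+2}} .
\]
By \eqref{eq:sg}, $1/\nu$ is a supergradient of $C$ at $P$. It is continuous in $P$, so it equals $C'(P)$. Integration gives the second series in \eqref{eq:pow} up to a constant. The constant is fixed by part (a) and the limit $\Riid(P)-p\log P\to\sum_K\pi(K)\log\det G_K$, which follows from \eqref{eq:iid}.

\subsection*{G. Proof of Proposition \ref{p:low}}

The vector $u=B_f^\dagger b=G_f1$ depends only on $e_{-L},\dots,e_L$, and $\|u\|^2\le p\gm^2$. Its covariances vanish beyond lag $2L$, so $\rho_u\le\Lambda$. Applying $I-A\preceq(I+A)^{-1}\preceq I$ in \eqref{eq:Ninv} gives
\begin{equation}\label{eq:lowN}
\bar g-\Lambda\int S\ \le\ 1/\Ne_S\ \le\ \bar g .
\end{equation}
For $c\ge0$, the map $z\mapsto z/(1+cz)$ is increasing and $1$-Lipschitz on $[0,\infty)$. If $\int S=P$, then \eqref{eq:muN} and \eqref{eq:lowN} therefore give
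\[
0\le\frac{\bar g}{1+tS\bar g}-\mu_{tS}\le\Lambda tP,\qquad0\le t\le1 .
\]
Multiplying by $S$ and integrating over $f$ and $t$ yields $0\le\int\log(1+\bar gS)-R(S)\le\Lambda P^2/2$. Maximizing over $S$ proves \eqref{eq:low}.

For the last claim, take a small $\epsilon'>0$, and let $a>0$ be the measure of $\{\bar g>\max\bar g-\epsilon'\}$. For small $P$, relations \eqref{eq:wf} and \eqref{eq:lowN} give
\[
P\ge a\Big(\nu-\frac1{\max\bar g-\epsilon'-\Lambda P}\Big).
\]
Hence $\limsup_{P\to0}\nu\le1/\max\bar g$. The claim follows, because $S^\star(f)>0$ requires $\nu>\Ne_{S^\star}(f)\ge1/\bar g(f)$.

\subsection*{H. Proof of Corollary \ref{c:two}}

For a run $K$ of length $n$, the three-term recursion for tri-diagonal determinants gives $\det G_K=d_n$ and, as in \cite{SSPS}, $\det(I+PG_K)=(r^{n+1}-s^{n+1})/(r-s)$. Take two positions at distance $k$, with $i$ elements of the run before the first and $l$ after the second. By Cramer's rule, the corresponding entry of $G_K^{-1}$ is $(-h_0h_1)^kd_id_l/d_{i+l+k+1}$. Summing with the weights $q^2p^{i+l+k+1}$ gives \eqref{eq:w2}. Equation \eqref{eq:two} then follows from \eqref{eq:high} and Parseval's identity.

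For low SNR, put $\theta=2\pi f$ and $c=p^2h_0h_1$, so that $\bar g=\gamma-c\theta^2+O(\theta^4)$. Classical waterfilling uses a band $|\theta|\le\theta_0$, with
\[
P=\frac{2c\,\theta_0^3}{3\pi\gamma^2}\big(1+O(\theta_0^2)\big),\qquad\bar C'(P)=\gamma-c\theta_0^2+O(\theta_0^4).
\]
Eliminating $\theta_0$ and integrating gives the first two terms of \eqref{eq:twolow} for $\bar C$, with error $O(P^{7/3})$. Applying \eqref{eq:low} completes the proof.

\end{document}
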